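\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\capm}{cap}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtr}{\mathrm{d}_{\mathrm{tr}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Optimal Trace Distance Estimation\\ with One Low-Rank State and at High Confidence}
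\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that one of two unknown quantum states is close to a state of rank $r$, while the other state and the dimension are arbitrary. We show that estimating their trace distance with additive error $\eps$ has sample complexity
\[
\Theta\!\left(\frac{r^2}{\eps^2\log^2(r)\max\{1,\eps^2\log^2(r)\}}\right),
\]
and that this many samples already give failure probability $\exp(-r^{2-\gamma})$ for any fixed $\gamma>0$. The case $\gamma=0$ is impossible. Chen, Gao, and Wang (2026) obtained this sample bound when both ranks are at most $r$ and the failure probability is constant. Our estimator uses no tomography. It is built from determinants, and rests on a dimension-free bound for their Gaussian moments.
\end{abstract}

\tableofcontents

\section{Introduction}

The trace distance
\[
\dtr(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1
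\]
is the largest advantage with which one measurement can tell the density operators $\rho$ and $\sigma$ apart \cite{Hel67}. It is thus the natural quantity to estimate when two devices are compared, or a noisy state with an ideal one. The task is computationally hard \cite{Wat02}; this paper concerns the number of samples it takes.

In dimension $d$, tomography achieves error $\eps$ with $O(d^2/\eps^2)$ samples \cite{OW16}. Chen, Gao, and Wang \cite{CGW26} recently determined the optimal number, which is smaller by a factor between $\log^2d$ and $\log^4d$. Their guarantee has constant failure probability, and its dimension-free form needs both states to have low rank. This leaves the following question:
\begin{center}
\emph{Does the optimal rate survive when only one state is close to low rank,\\ and when the failure probability must be exponentially small?}
\end{center}
To discuss it, write
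\[
N_\ell(r,\eps)=\frac{r^2}{\eps^2\ell^2\max\{1,\eps^2\ell^2\}},\qquad N_*(r,\eps)=N_{\log r}(r,\eps).
\]

\paragraph{Upper bounds.}
For two states of rank at most $r$, the bound $\widetilde O(r^2/\eps^5)$ of \cite{WZ24} was lowered to $O(r^2/\eps^2)$ by the random dimension reduction of \cite{LT26}. The same reduction turns the bound $O(N_*(d,\eps))$ of \cite{CGW26} into $O(N_*(r,\eps))$. The special case $\sigma=\Id/d$ also follows from spectrum estimation \cite{BST26}.

If one state is pure and the other arbitrary, the complexity is $\Theta(1/\eps^2)$ \cite{LWY26}. Patel \cite{Pat26} introduced the promise that one state, not specified in advance, is $c\eps$-close to rank $r$. He gave an algorithm with $\widetilde O(r/\eps)$ queries to purifications. Simulating the queries by samples \cite{TWZ25} yields $\widetilde O(r^2/\eps^2)$ samples, now with the logarithms in the numerator.

For failure probability $\delta$, repeating the estimator of \cite{CGW26} multiplies its cost by $\log(1/\delta)$, whereas tomography takes $O((d^2+\log(1/\delta))/\eps^2)$ samples \cite{PSTW25}. As far as we know, no estimator beat tomography once $\log(1/\delta)$ exceeds a fixed power of $\log d$.

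\paragraph{Lower bounds.}
Wang \cite[Theorems~1.5 and~5.14]{Wan26} proved that $\Omega(N_*(r,\eps))$ samples are needed for states on $\mathbb C^r$ and $\delta=1/3$, when $r$ is sufficiently large and $\eps$ sufficiently small. There is also the standard bound $\Omega(\log(1/\delta)/\eps^2)$ for small $\eps$ and $\delta$. Indeed, let $\rho$ be pure, and let $\sigma$ be either $\rho$ or a pure state at distance $3\eps$. With $n$ samples, every test errs in one of these cases with probability at least $(1-9\eps^2)^n/4$.

\subsection{Main result}

We answer both parts of the question positively, with a single estimator. For a state $\omega$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, put $\tail_r(\omega)=\sum_{j>r}\lambda_j$. For a small universal constant $c>0$, our promise is
\begin{equation}\label{eq:promise}
\min\{\tail_r(\rho),\tail_r(\sigma)\}\leq c\eps .
\end{equation}
It holds whenever either state has rank at most $r$, and in particular it always holds with $r=d$.

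\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$. For all $d$, $r\geq2$, and $\eps\in(0,1)$, there is a quantum algorithm that takes
\[
O_\gamma\!\left(\frac{r^2}{\eps^2\log^2(r)\max\{1,\eps^2\log^2(r)\}}\right)
\]
samples of unknown states $\rho,\sigma$ on $\mathbb C^d$ satisfying \eqref{eq:promise}, and outputs $\dtr(\rho,\sigma)$ up to error $\eps$ with probability at least $1-\exp(-r^{2-\gamma})$. The implicit constant depends only on $\gamma$.
\end{theorem}

With $r=d$, this is \cite[Theorem~1.1]{CGW26} with the constant failure probability replaced by, say, $\exp(-d^{1.99})$. One cannot take $\gamma=0$, because $\delta=\exp(-r^2)$ requires $\Omega(r^2/\eps^2)$ samples. Wang's lower bound shows that the sample count is optimal as well.

\begin{corollary}
Fix $\gamma\in(0,1)$. Let $r$ be sufficiently large, $\eps$ sufficiently small, and $d\geq r$. For every $\exp(-r^{2-\gamma})\leq\delta\leq1/3$, trace distance estimation under \eqref{eq:promise} with error $\eps$ and failure probability $\delta$ has sample complexity $\Theta_\gamma(N_*(r,\eps))$.
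\end{corollary}

Theorem~\ref{thm:main} is one case of a tradeoff that covers every $\delta$.

\begin{theorem}\label{thm:tradeoff}
Let $r\geq2$, $\eps\in(0,1)$, $\delta\in(0,1/3]$, and $1\leq\ell\leq\log(2r)$. Under \eqref{eq:promise}, error $\eps$ and failure probability $\delta$ are achievable with a number of samples that is
\[
O\!\left(N_\ell(r,\eps)+\frac{e^{\ell}\log^4(r)\log(1/\delta)}{\eps^2}\right).
\]
\end{theorem}

\begin{remark}[What remains open]
For $\log(1/\delta)\geq r^{2-o(1)}$, we do not determine the complexity up to a constant. There the choice $\ell=1$ is within a factor $O(\log^4r)$ of the lower bounds. We also make no claim about running time.
\end{remark}

Table~\ref{tab} compares the upper bounds.

\begin{table}[ht]
\centering
\caption{Sample upper bounds for trace distance estimation.}\label{tab}
\begin{tabular}{llll}
\toprule
Promise & Failure probability & Samples & References\\
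\midrule
None & $\delta$ & $O((d^2+\log(1/\delta))/\eps^2)$ & From \cite{PSTW25}\\
None & $1/3$ & $O(N_*(d,\eps))$ & \cite{CGW26}\\
Both ranks $\leq r$ & $1/3$ & $O(N_*(r,\eps))$ & \cite{CGW26}\\
One state pure & $1/3$ & $O(1/\eps^2)$ & \cite{LWY26}\\
\eqref{eq:promise} & $1/3$ & $\widetilde O(r^2/\eps^2)$ & From \cite{Pat26,TWZ25}\\
\eqref{eq:promise} & $\exp(-r^{2-\gamma})$ & $O_\gamma(N_*(r,\eps))$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique overview}

\paragraph{Band-limited statistics.}
With $n$ samples, we approximate the trace distance by a short sum of traces $\tr f(s\rho+t\sigma)$, where $f$ is Lipschitz and has bandwidth $O(\ell\sqrt n)$. If $\eps\ell\leq1$, we smooth both absolute values in $\tr|\rho-\sigma|-\tr|\sigma|$. The two smoothing errors nearly cancel when $\rho$ has low rank. This step combines the low-rank perturbation lemma of \cite{CGW26} with the subtraction used in \cite{Pat26}.

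If $\eps\ell>1$, we need finer resolution at small eigenvalues. In place of the matrix filters of \cite{CGW26}, we use Hein\"avaara's tracial joint spectral measure \cite{Hei23}, which was applied to quantum divergences in \cite{Sch26}. It reduces the problem to approximating the scalar function $\min\{x,y\}$, in the spirit of classical $L_1$-distance estimation \cite{JHW18}.

\paragraph{Second moments as Gaussian integrals.}
Let $P$ be a polynomial in a state $\tau$. For a Poisson number of samples with mean $n$, the unbiased estimator of $P(\tau)$ has second moment $\E|P(\tau+\tau^{1/2}Z/\sqrt n)|^2$, where $Z$ is a complex Gaussian matrix. This is the quantum Hoeffding decomposition \cite{GB10} written in Bargmann's Gaussian form. It reduces the design of a test to finding an entire function that stays near $0$ or near $1$ under this complex perturbation.

\paragraph{Determinants in place of traces.}
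A band-limited trace $\tr X$ can grow exponentially under a complex perturbation of rank one. This obstructs bounds on its high moments. Even for the variance, \cite{CGW26} first remove the large eigenvalues by tomography, at a cost that depends on $d$. We work instead with $\det\exp_m(\theta X)$, where $\exp_m$ is the Taylor polynomial of the exponential of degree $m$. On the true input it behaves like $e^{\theta\tr X}$, but an outlying eigenvalue of $X$ affects it only polynomially. Integrating over half of a circle in $\theta$ gives a threshold test, and operator monotonicity merges all thresholds into one measurement.

\paragraph{Bounding the determinants.}
The main estimate, Proposition~\ref{prop:det}, says that $\log|\det(\Id+wX)|$ has a nearly sub-Gaussian upper tail, uniformly in $d$. Quantum signal processing \cite{Haa19,MW24}, used only in the analysis, makes the determinant that of a matrix affine in $Z$. We then run a diffusion that is slowed down in a few directions, an idea familiar from the walk of Lovett and Meka \cite{LM15}. It shows that a typical $Z$ lies near a point where the inverse of this matrix is well controlled. Gaussian isoperimetry completes the estimate.

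\paragraph{Organization.}
Section~\ref{sec:prelim} collects the approximations and the second-moment formula. Section~\ref{sec:est} describes the estimator and bounds its bias. Section~\ref{sec:dev} bounds its deviation, and Section~\ref{sec:proof} deduces the theorems. Appendices~\ref{app:approx} and~\ref{app:det} prove the approximation lemmas and the determinant estimate.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and cited results}

Logarithms are natural, and $C$ denotes a universal constant that may change from one occurrence to the next. For matrices, $\|\cdot\|_p$ is the Schatten norm. For functions, $\|\cdot\|_\infty$ is the supremum on $\mathbb R$. We write $\sinc x=(\sin x)/x$.

Let $\mathcal E_K$ be the set of entire functions of exponential type at most $K$ that are real on $\mathbb R$. Bernstein's inequality gives $\|f'\|_\infty\leq K\|f\|_\infty$ for $f\in\mathcal E_K$. If the Fourier transform of $g$ is smooth and supported in $[-1,1]$, the Paley--Wiener theorem gives
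\begin{equation}\label{eq:pw}
|g(z)|\leq C_g(1+|z|)^{-4}e^{|\im z|}.
\end{equation}

A \emph{standard Gaussian matrix} $Z$ has independent circular complex Gaussian entries with $\E|Z_{ij}|^2=1$. Homogeneous polynomials in $Z$ of different degrees are orthogonal, and Wick's formula gives
\begin{equation}\label{eq:wick}
\E|\tr(MZ^{\otimes j})|^2\leq j!\,\|M\|_2^2,
\end{equation}
with equality if $M$ commutes with permutations of the $j$ tensor factors.

\begin{lemma}[{\cite[Theorem~1.4 and Lemma~1.6]{Hei23}}]\label{lem:hein}
For positive semidefinite matrices $\rho,\sigma$, there is a positive measure $\mu$ on $[0,\infty)^2$ with the following property. If $f(u)/u$ is locally integrable on $\mathbb R$ and $Hf(u)=\int_0^1f(vu)\frac{1-v}{v}\dd v$, then for all real $s,t$,
\[
\tr Hf(s\rho+t\sigma)=\int f(sa+tb)\dd\mu(a,b).
\]
\end{lemma}

\begin{lemma}[{\cite[Corollary~5]{MW24}}]\label{lem:qsp}
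If a polynomial $P$ of degree $m$ satisfies $|P|\leq1$ on the unit circle, then there are $2\times2$ unitaries $U_0,\dots,U_m$ with
$P(z)=\langle0|U_m\diag(z,1)\cdots U_1\diag(z,1)U_0|0\rangle$.
\end{lemma}

\subsection{Approximating the absolute value}

Fix an even probability density $\kappa$ whose Fourier transform is smooth and supported in $[-1,1]$. For example, take the normalized square of the transform of an even bump function on $[-1/2,1/2]$. Let $\xi$ have density $\kappa$. For $K>0$ and $\omega\succeq0$, define
\[
e_K(x)=\E\min\{|x|,|\xi|/K\},\qquad q_K(x)=|x|-e_K(x),\qquad
\capm_K(\omega)=\sum_j\min\{\lambda_j(\omega),1/K\}.
\]
Note that $\capm_K(\omega)\leq r/K+\tail_r(\omega)$.

\begin{lemma}[Smoothed absolute value]\label{lem:abs}
The function $q_K$ is even, lies in $\mathcal E_K$, and satisfies $q_K(0)=0$ and $\|q_K'\|_\infty\leq1$. Moreover,
\begin{equation}\label{eq:ek}
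C^{-1}\min\{|x|,1/K\}\leq e_K(x)\leq C\min\{|x|,1/K\},
\end{equation}
and for every Hermitian $U$ and every $\omega\succeq0$,
\begin{align}
|\tr e_K(U+\omega)-\tr e_K(U)|&\leq C\capm_K(\omega),\label{eq:pert1}\\
\|(q_K-q_{K/2})(U+\omega)-(q_K-q_{K/2})(U)\|_1&\leq C\capm_K(\omega).\label{eq:pert2}
\end{align}
\end{lemma}

\subsection{Approximating the minimum}

\begin{lemma}[Ridge approximation]\label{lem:min}
For every $\ell\geq1$, there are at most $e^{C\ell}$ functions $\varphi_i\in\mathcal E_{5\ell}$ with $\varphi_i(0)=0$ and $\|\varphi_i'\|_\infty\leq e^{C\ell}$, and numbers $s_i,t_i\in[-1,1]$, such that for all $x,y\geq0$ and $z=\min\{x,y\}$,
\[
\Bigl|\sum_i\varphi_i(s_ix+t_iy)-z\Bigr|\leq C\min\Bigl\{z,\frac{\sqrt z}{\ell}\Bigr\}+\frac{C(x+y)}{\ell}.
\]
\end{lemma}

Lemmas~\ref{lem:abs} and~\ref{lem:min} are proved in Appendix~\ref{app:approx}.

\subsection{Analytic observables}

Following \cite{CGW26}, we combine the inputs into the labelled state $\tau=\frac12(\rho\oplus\sigma)$ on $\mathbb C^{2d}$. One copy of $\tau$ costs one sample of $\rho$ or of $\sigma$.

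Let $P$ be an entire function of exponential type on $\mathbb C^{2d\times2d}$ that is real on Hermitian matrices. Its Taylor series is $P(\omega)=\sum_{k\geq0}\tr(h_k\omega^{\otimes k})$, for unique Hermitian operators $h_k$ that commute with permutations of the systems. For an \emph{intensity} $n>0$, define the Hermitian observable on $N$ copies
\[
G_{P,N}=\sum_{k=0}^N\frac{k!}{n^k}\sum_{I\subseteq\{1,\dots,N\},\,|I|=k}h_k^{(I)},
\]
where $h_k^{(I)}$ acts on the copies in $I$. The map $P\mapsto G_{P,N}$ is linear and sends $1$ to $\Id$. We always draw $N$ from the Poisson distribution with mean $n$, and write $\langle G\rangle=\E_N\tr(\tau^{\otimes N}G_N)$ for a family $G=(G_N)$.

\begin{proposition}[Gaussian second-moment bound]\label{prop:gauss}
Let $\widetilde\tau=\tau+\tau^{1/2}\widetilde Z/\sqrt n$, where $\widetilde Z$ is a standard Gaussian matrix. Then $\langle G_P^2\rangle\leq\E|P(\widetilde\tau)|^2$.
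\end{proposition}

\begin{proof}
First let $P$ be a polynomial. Obtain $h_{k\to j}$ from $h_k$ by tracing $k-j$ systems against $\tau$, and set $B_j=\sum_k\binom kjh_{k\to j}$. Then $P(\tau+E)=\sum_j\tr(B_jE^{\otimes j})$. If $|I|=k$, $|I'|=k'$, and $|I\cap I'|=j$, then
\[
\tr\bigl(\tau^{\otimes N}h_k^{(I)}h_{k'}^{(I')}\bigr)=\tr\bigl(\tau^{\otimes j}h_{k\to j}h_{k'\to j}\bigr).
\]
The expected number of such pairs $(I,I')$ is $n^{k+k'-j}/(j!\,(k-j)!\,(k'-j)!)$. Hence
\[
\langle G_P^2\rangle=\sum_j\frac{j!}{n^j}\tr(\tau^{\otimes j}B_j^2)=\E|P(\widetilde\tau)|^2,
\]
by the equality case of \eqref{eq:wick} with $M=B_j(\tau^{1/2})^{\otimes j}$.

For general $P$, apply this to its Taylor polynomials. By Cauchy's estimates, they are dominated by one function of exponential growth, so their Gaussian integrals converge. For each $N$, their observables are eventually equal to $G_{P,N}$. Fatou's lemma gives the claim.
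\end{proof}

A \emph{pencil} is a matrix $Y=s\rho+t\sigma$ with known $s,t\in[-1,1]$. We view it as the value at $\tau$ of the linear function $\omega\mapsto2(s\omega_{00}+t\omega_{11})$ of the two diagonal blocks. Its value at $\widetilde\tau$ is
\begin{equation}\label{eq:pencil}
Y+AZ,\qquad A=\sqrt{2/n}\,\begin{pmatrix}s\rho^{1/2}&t\sigma^{1/2}\end{pmatrix},\qquad\|A\|_2\leq2/\sqrt n,
\end{equation}
where the standard Gaussian $2d\times d$ matrix $Z$ stacks the diagonal blocks of $\widetilde Z$.

\section{The estimator}\label{sec:est}

In this section and the next, we assume
\begin{equation}\label{eq:standing}
r\geq r_0,\qquad0<\eps<1,\qquad1\leq\ell\leq\log(2r),\qquad\sqrt r\leq L\leq r^2 .
\end{equation}
We aim for error $O(\eps)$ and failure probability $e^{-L}$ when one of the states has $\tail_r\leq\eps$. Set
\begin{equation}\label{eq:n}
\Lambda=e^{C_0\ell},\qquad n=N_\ell(r,\eps)+\frac{e^{2C_1\ell}\log^4(r)L}{\eps^2}.
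\end{equation}
The universal constants $C_0,C_1,r_0$ are chosen sufficiently large, in this order.

\paragraph{Target statistics.}
If $\eps\ell\leq1$, put $K=r/\eps$ and define
\[
F_\rho=\tfrac12+\tfrac12\tr\bigl(q_K(\rho-\sigma)-q_K(-\sigma)\bigr),\qquad
S_\rho=1-\tr q_{1/\eps}(\rho)=\tr e_{1/\eps}(\rho).
\]
Define $F_\sigma$ and $S_\sigma$ by exchanging the states. If $\eps\ell>1$, put $\eta=\eps^2\ell^2/r$ and $K=5\ell/\eta$, and use Lemma~\ref{lem:min} to define
\[
F_*=1-2\sum_i\tr f_i(s_i\rho+t_i\sigma),\qquad f_i(u)=\eta\int_0^1\varphi_i(vu/\eta)\frac{1-v}{v}\dd v.
\]
Then $f_i\in\mathcal E_K$, $f_i(0)=0$, and $\|f_i'\|_\infty\leq e^{C\ell}$. In both regimes $K\leq5\ell\sqrt n$.

\paragraph{Slow and fast terms.}
Let $Y,Y'$ be pencils.
\begin{itemize}
\item A \emph{slow term} is $\tr(f(Y)-f(Y'))$, with $f\in\mathcal E_{\sqrt{n/L}}$ and $\|f'\|_\infty\leq\Lambda$.
\item A \emph{fast term} is $(\Lambda/K')\tr X$, with $X=g(Y)-g(Y')$, $g\in\mathcal E_{K'}$, $\|g\|_\infty\leq1$, and $\sqrt{n/L}\leq K'\leq5\ell\sqrt n$.
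\end{itemize}
An \emph{admissible sum} is a known constant plus at most $\Lambda\log r$ such terms. It is \emph{tame} at $(\rho,\sigma)$ if $\|X\|_1\leq r^3$ in every fast term.

\begin{lemma}[Splitting into scales]\label{lem:split}
All target statistics can be written as admissible sums. The sums for $S_\rho$, $S_\sigma$, and $F_*$ are always tame. For $\omega\in\{\rho,\sigma\}$, the sum for $F_\omega$ is tame if $S_\omega\leq2r^{3/2}\eps$.
\end{lemma}

\begin{proof}
Since $1/\eps\leq\sqrt{n/L}$, each $S_\omega$ is a constant plus one slow term with $Y'=0$.

For the other statistics, put $K_j=2^{-j}K$, and let $j_0\geq0$ be least with $K_{j_0}\leq\sqrt{n/L}$. Then $j_0\leq\lceil\log_2(5\ell\sqrt L)\rceil=O(\log r)$. For $f=q_K$, set $f_{[j]}=q_{K_j}$. For $f=f_i$, set $f_{[0]}=f$ and $f_{[j]}(x)=\E f(x+\xi/K_j)$ for $j\geq1$. In either case,
\[
f_{[j]}\in\mathcal E_{K_j},\qquad\|f_{[j]}'\|_\infty\leq e^{C\ell},\qquad\|f_{[j]}-f_{[j+1]}\|_\infty\leq e^{C\ell}/K_j .
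\]
For large $C_0$, the identity $f=f_{[j_0]}+\sum_{j<j_0}(f_{[j]}-f_{[j+1]})$ therefore splits $\tr(f(Y)-f(Y'))$ into one slow term and $j_0$ fast terms, with $g=K_j(f_{[j]}-f_{[j+1]})/\Lambda$. The total number of terms is at most $e^{C\ell}\log r$.

For $F_*$, we have $Y'=0$ and $\|g'\|_\infty\leq K$. Thus $\|X\|_1\leq K\|Y\|_1\leq2K\leq10\ell r\leq r^3$. For $F_\omega$, every fast scale satisfies $1/\eps\leq K_j\leq r/\eps$. By \eqref{eq:pert2} and \eqref{eq:ek},
\[
\|X\|_1\leq CK_j\capm_{K_j}(\omega)\leq\frac{Cr}{\eps}\capm_{1/\eps}(\omega)\leq\frac{Cr}{\eps}S_\omega\leq Cr^{5/2}\leq r^3.\qedhere
\]
\end{proof}

Algorithm~\ref{alg} calls a procedure $\mathsf{EstimateSum}$, which we construct in Section~\ref{sec:dev}. Each call uses fresh samples. In the first regime, the statistics $S_\omega$ screen out a state whose sum might not be tame. A state-selection step also appears in \cite{Pat26}.

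\begin{algorithm}[ht]
\caption{Trace distance estimation with parameters $(r,\eps,\ell,L)$}\label{alg}
\begin{algorithmic}[1]
\If{$\eps\ell>1$}
\State \Return $\mathsf{EstimateSum}(F_*)$.
\EndIf
\State For $\omega\in\{\rho,\sigma\}$, \emph{retain} $\omega$ if $\mathsf{EstimateSum}(S_\omega)\leq r^{3/2}\eps$.
\State \Return the largest value of $\mathsf{EstimateSum}(F_\omega)$ over retained $\omega$, or $0$ if none is retained.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Bias bound]\label{prop:bias}
Suppose that $\tail_r(\rho)\leq\eps$, and write $T=\dtr(\rho,\sigma)$. If $\eps\ell\leq1$, then $|F_\rho-T|\leq C\eps$ and $F_\sigma\leq T+C\eps$. If $\eps\ell>1$, then $|F_*-T|\leq C\eps$. The same holds with the roles of $\rho$ and $\sigma$ exchanged.
\end{proposition}

\begin{proof}
Let $\eps\ell\leq1$, so that $\capm_K(\rho)\leq2\eps$. Since both states have trace one,
\[
2(T-F_\rho)=\tr e_K(\rho-\sigma)-\tr e_K(-\sigma),\qquad
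2(F_\sigma-F_\rho)=\tr e_K(\rho)-\tr e_K(\sigma).
\]
The first quantity has modulus at most $C\eps$ by \eqref{eq:pert1}. The second is at most $C\eps$ by \eqref{eq:ek}.

Now let $\eps\ell>1$, and take $\mu$ from Lemma~\ref{lem:hein}. The choice $f(u)=|u|$ has $Hf=f/2$. It gives $\int(a+b)\dd\mu=1$ and $\int|a-b|\dd\mu=T$. Therefore
\[
T=1-2\int\min\{a,b\}\dd\mu,\qquad
F_*=1-2\int\eta\sum_i\varphi_i\Bigl(\frac{s_ia+t_ib}{\eta}\Bigr)\dd\mu .
\]
Put $w(u)=\min\{|u|,\eps\sqrt{|u|/r}\}$. Since $\sqrt\eta/\ell=\eps/\sqrt r$, Lemma~\ref{lem:min} yields
\[
|F_*-T|\leq C\int w(\min\{a,b\})\dd\mu+C/\ell\leq C\int w(a)\dd\mu+C\eps .
\]
For $0\leq v\leq1$ we have $w(vu)\leq\sqrt v\,w(u)$, so $Hw\leq\frac43w$. Applying Cauchy--Schwarz to the $r$ largest eigenvalues,
\[
\int w(a)\dd\mu=\tr Hw(\rho)\leq\tfrac43\tr w(\rho)\leq\tfrac43\bigl(\eps+\tail_r(\rho)\bigr).
\]
If the hypothesis concerns $\sigma$, use $w(b)$ in place of $w(a)$.
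\end{proof}

\begin{proposition}[Deviation bound]\label{prop:dev}
For every admissible sum $F$, there is a procedure $\mathsf{EstimateSum}(F)$ that uses $O(n)$ samples. Whenever $F$ is tame at $(\rho,\sigma)$, its output $\widehat F$ satisfies
\[
\Pr\Bigl[|\widehat F-F|>e^{C_1\ell}\log^2(r)\sqrt{L/n}\Bigr]\leq e^{-2L}.
\]
By \eqref{eq:n}, the error threshold here is at most $\eps$.
\end{proposition}

\section{Deviation analysis}\label{sec:dev}

Slow terms can be estimated from small batches, so taking a median is enough for them. Fast terms need a joint measurement of all the samples. Throughout this section, constants $C$ may depend on $C_0$ but not on $C_1$.

\subsection{Slow terms}

The next lemma adapts the univariate variance bound of \cite{CGW26} to entire functions.

\begin{lemma}\label{lem:slow}
Let $P$ be a slow term, viewed as a function of the labelled state. At intensity $n/L$, we have $\E|P(\widetilde\tau)-P(\tau)|^2\leq C\Lambda^2L/n$.
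\end{lemma}

\begin{proof}
It suffices to treat $\tr f(Y)$. Put $K'=\sqrt{n/L}$, and work in an eigenbasis of $Y$ with eigenvalues $y_i$. For $j\geq1$, the order-$j$ Taylor term of $\tr f(Y+E)$ is
\[
\frac1j\sum_{i_1,\dots,i_j}(f')^{[j-1]}(y_{i_1},\dots,y_{i_j})E_{i_1i_2}\cdots E_{i_ji_1}=\tr(B_jE^{\otimes j}),
\]
where the superscript denotes a divided difference. Here $B_j$ is a diagonal matrix times a cyclic shift. Thus $\|B_j\|_\infty\leq\|f^{(j)}\|_\infty/j!\leq\Lambda(K')^{j-1}/j!$ by Bernstein's inequality. By \eqref{eq:pencil} at intensity $n/L$, we have $E=AZ$ with $\|A\|_2\leq2/K'$. So \eqref{eq:wick} gives
\[
\E|\tr f(Y+AZ)-\tr f(Y)|^2\leq\sum_{j\geq1}j!\,\|B_j\|_\infty^2\|A\|_2^{2j}\leq\frac{\Lambda^2L}{n}\sum_{j\geq1}\frac{4^j}{j!}.\qedhere
\]
\end{proof}

\subsection{Fast terms and determinants}

The following estimate is proved in Appendix~\ref{app:det}.

\begin{proposition}[Determinant moments]\label{prop:det}
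There is a universal constant $C_2$ such that the following holds. Let $g\in\mathcal E_K$ with $\|g\|_\infty\leq1$, let $Y,Y'$ be Hermitian $d\times d$ matrices, and let $A,A'$ be $d\times2d$ matrices with $\|A\|_2,\|A'\|_2\leq\nu/K$, where $K,\nu>0$. For a standard Gaussian $2d\times d$ matrix $Z$, put $X(Z)=g(Y+AZ)-g(Y'+A'Z)$. Then, for all $p\geq1$ and all complex $w$ with $|w|\leq e^{-C_2(1+\nu)}$,
\[
\log\E\left|\frac{\det(\Id+wX(Z))}{\det(\Id+wX(0))}\right|^p\leq e^{C_2(1+\nu)}\bigl(1+p^2\nu^2\log^2(2p)\bigr).
\]
\end{proposition}

Write the fast part of an admissible sum as $F_{\mathrm f}=\sum_{i=1}^Jc_i\tr X_i$, where $c_i=\Lambda/K_i$ and $J\leq\Lambda\log r$. We may assume $J\geq1$. For a large constant $C_3$, set
\[
\vartheta=\frac{\sqrt{nL}}{\log^2r},\qquad m_i=\bigl\lceil e^{C_3\ell}\vartheta c_i+10\log r\bigr\rceil,\qquad
D_\theta(\omega)=\prod_{i=1}^J\det\exp_{m_i}\bigl(\theta c_iX_i(\omega)\bigr),
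\]
where $\exp_m(z)=\sum_{j=0}^mz^j/j!$. The function $D_\theta$ is a polynomial in $\theta$ with $D_0=1$, and it is entire of exponential type in $\omega$.

\begin{lemma}\label{lem:mgf}
There is a known number $M$ with $0\leq M\leq e^{C\ell}L$ such that, at intensity $n$, whenever the sum is tame and $|\theta|=\vartheta$,
\[
\|D_\theta(\widetilde\tau)\|_{L^2}\leq\exp(F_{\mathrm f}\re\theta+M).
\]
\end{lemma}

\begin{proof}
For $|z|\leq m/10$,
\begin{equation}\label{eq:taylor}
|e^{-z}\exp_m(z)-1|\leq\frac{e^{2|z|}|z|^{m+1}}{(m+1)!}\leq|z|\,e^{m/5}(e/10)^m\leq2^{-m}|z|<1 .
\end{equation}
Since $\|X_i(\tau)\|_\infty\leq2$, this applies to each eigenvalue of $\theta c_iX_i(\tau)$. Tameness gives $2^{-m_i}\vartheta c_i\|X_i(\tau)\|_1\leq2^{-m_i}m_ir^3\leq1$. Hence
\begin{equation}\label{eq:base}
|D_\theta(\tau)|\leq\exp(F_{\mathrm f}\re\theta+J).
\end{equation}

By \eqref{eq:taylor}, the zeros of $\exp_m$ have modulus larger than $m/10$. So the $i$th determinant is a product of $m_i$ factors $\det(\Id+wX_i)$, each with $|w|\leq10e^{-C_3\ell}$. Put $\nu_i=2K_i/\sqrt n$, which lies in $[2/\sqrt L,10\ell]$. If $C_3$ is large, then \eqref{eq:pencil} shows that Proposition~\ref{prop:det} applies to each factor with $\nu=\nu_i$.

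Let $W=\sum_im_i\nu_i$. Using $c_i\nu_i=2\Lambda/\sqrt n$ and $\sqrt L\geq\log^3r$, we get
\[
W\leq e^{C\ell}\log(r)\Bigl(\frac{\sqrt L}{\log^2r}+\log r\Bigr)\leq\frac{e^{C\ell}\sqrt L}{\log r}.
\]
Give each factor of the $i$th determinant the exponent $p_i=2W/\nu_i$. Then $2\leq p_i\leq r^C$ and $\sum_im_i/p_i=1/2$. By H\"older's inequality,
\[
\log\left\|\frac{D_\theta(\widetilde\tau)}{D_\theta(\tau)}\right\|_{L^2}\leq\sum_i\frac{m_i}{p_i}\,e^{C\ell}\bigl(1+4W^2\log^2(2p_i)\bigr)\leq e^{C\ell}L.
\]
Combining this with \eqref{eq:base} proves the lemma.
\end{proof}

\subsection{From determinants to a measurement}

Put $\Delta=2(M+4L)/\vartheta$, so that $\sqrt{L/n}\leq\Delta\leq e^{C\ell}\log^2(r)\sqrt{L/n}$.

\begin{lemma}\label{lem:fast}
There is a measurement at intensity $n$ whose outcome, whenever the sum is tame, is within $2\Delta$ of $F_{\mathrm f}$ with probability at least $1-2e^{-3L}$.
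\end{lemma}

\begin{proof}
For a real threshold $t$, and with $\theta=\vartheta e^{\ii\alpha}$, define
\[
\phi_t(\omega)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}D_\theta(\omega)\exp\Bigl(-\theta t+\frac{\Delta\theta^2}{2\vartheta}\Bigr)\dd\alpha .
\]
This function has exponential type, and the symmetry $\alpha\mapsto-\alpha$ makes it real on Hermitian matrices. The integrand is entire in $\theta$ and equals $1$ at $\theta=0$. By the mean value property, $1-\phi_t$ is the same integral over the left half of the circle.

By Lemma~\ref{lem:mgf}, the logarithm of the $L^2$ norm of the integrand at $\widetilde\tau$ is at most
\[
M+\vartheta(F_{\mathrm f}-t)\cos\alpha+\vartheta\Delta(\cos^2\alpha-\tfrac12).
\]
If $t\geq F_{\mathrm f}+\Delta$, this is at most $M-\vartheta\Delta/2=-4L$ on the right half of the circle. If $t\leq F_{\mathrm f}-\Delta$, the same bound holds on the left half. Writing $G_t=G_{\phi_t}$, Proposition~\ref{prop:gauss} gives
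\begin{equation}\label{eq:tests}
\langle G_t^2\rangle\leq e^{-8L}\quad(t\geq F_{\mathrm f}+\Delta),\qquad
\langle(\Id-G_t)^2\rangle\leq e^{-8L}\quad(t\leq F_{\mathrm f}-\Delta).
\end{equation}

The observables $G_t$ need not commute, so we merge them as follows. Tameness gives $|F_{\mathrm f}|\leq R:=J\Lambda r^3\sqrt{L/n}$. The grid $\mathcal T=\Delta\mathbb Z\cap[-R-2\Delta,R+2\Delta]$ has at most $r^C\leq e^L$ points. For $t\in\Delta\mathbb Z$, put
\[
H_t=\sum_{t'\in\mathcal T,\ t'\geq t}G_{t'}^2,\qquad\Pi_t=H_t\,(H_t+e^{-4L}\Id)^{-1}.
\]
Inversion reverses the operator order, so $0\preceq\Pi_{t+\Delta}\preceq\Pi_t\preceq\Id$. The operators $\Pi_t-\Pi_{t+\Delta}$ for $t\in\mathcal T$ therefore form a measurement, once the remainder $\Id-\Pi_{\min\mathcal T}$ is added to the lowest outcome.

If $t\geq F_{\mathrm f}+\Delta$, then \eqref{eq:tests} gives $\langle\Pi_t\rangle\leq e^{4L}\langle H_t\rangle\leq e^{-3L}$. If $t\in\mathcal T$ and $t\leq F_{\mathrm f}-\Delta$, use
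\[
\Id-\Pi_t\preceq e^{-4L}(G_t^2+e^{-4L}\Id)^{-1}\preceq4e^{-4L}\Id+4(\Id-G_t)^2 .
\]
The last inequality is checked separately on eigenvalues of $G_t$ above and below $1/2$. Thus $\langle\Id-\Pi_t\rangle\leq8e^{-4L}\leq e^{-3L}$. Apply these two bounds at grid points in $[F_{\mathrm f}+\Delta,F_{\mathrm f}+2\Delta]$ and $[F_{\mathrm f}-2\Delta,F_{\mathrm f}-\Delta]$, respectively.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dev}}

\begin{proof}
Let $P$ be the sum of the slow terms. Apply Proposition~\ref{prop:gauss} to $P-P(\tau)$ at intensity $n/L$. By Lemma~\ref{lem:slow}, measuring $G_P$ estimates $P(\tau)$ with root-mean-square error at most $C\Lambda^2\log(r)\sqrt{L/n}$. By Markov's and Hoeffding's inequalities, the median of $O(L)$ independent outcomes has at most twice this error, except with probability $e^{-3L}$.

Estimate the fast part by Lemma~\ref{lem:fast}, and add the two estimates to the known constant. The resulting error bound is at most $e^{C_1\ell}\log^2(r)\sqrt{L/n}$ for large $C_1$.

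The total number of copies of $\tau$ requested is Poisson with mean $O(n)$. We abort and output $0$ if it exceeds a sufficiently large multiple of $n$. This has probability at most $e^{-3n}\leq e^{-3L}$. The total failure probability is at most $4e^{-3L}\leq e^{-2L}$.
\end{proof}

\section{Proof of the main theorems}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
First assume \eqref{eq:standing} and, say, $\tail_r(\rho)\leq\eps$. We claim that Algorithm~\ref{alg} has error $O(\eps)$ with probability at least $1-e^{-L}$. For $\eps\ell>1$, this follows directly from Lemma~\ref{lem:split} and Propositions~\ref{prop:bias} and~\ref{prop:dev}.

Let $\eps\ell\leq1$, and condition on both screening estimates having error at most $\eps$. By \eqref{eq:ek}, $S_\rho\leq C(r+1)\eps$, so $\rho$ is retained. Every retained $\omega$ has $S_\omega\leq2r^{3/2}\eps$, so $F_\omega$ is tame, and its estimate has error at most $\eps$ except with probability $e^{-2L}$. By Proposition~\ref{prop:bias}, the largest of these estimates is then within $O(\eps)$ of $\dtr(\rho,\sigma)$. There are at most four calls, and $4e^{-2L}\leq e^{-L}$. This proves the claim.

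Now run the algorithm with $c\eps$ in place of $\eps$, and with $\max\{1,\ell/(2C_1)\}$ in place of $\ell$. For small $c$, the error under \eqref{eq:promise} is at most $\eps$. By \eqref{eq:n}, the cost is $O(N_\ell(r,\eps)+e^\ell\log^4(r)L/\eps^2)$.

It remains to remove the restrictions on $r$ and on $L=\log(1/\delta)$. Raising $r$ to $r_0$ preserves the promise and costs a constant factor. If $L<\sqrt r$, raise it to $\sqrt r$. The second term of the cost is then $O(r^{3/2}\log^4(r)/\eps^2)$, which is $O(N_\ell(r,\eps))$. If $L>r^2$, take the median of $O(L/r^2)$ runs, each with failure probability $e^{-r^2}$. This achieves failure probability $e^{-L}$. Since $N_\ell(r,\eps)\leq r^2/\eps^2$, the cost is $O(e^\ell\log^4(r)L/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Theorem~\ref{thm:tradeoff}, take $\log(1/\delta)=r^{2-\gamma}$ and $\ell=\max\{1,\frac\gamma2\log r\}$. The first term is $O_\gamma(N_*(r,\eps))$. The second is $O(r^{2-\gamma/2}\log^4(r)/\eps^2)$, which is also $O_\gamma(N_*(r,\eps))$.
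\end{proof}

\section*{AI Use Disclosure}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Proof of the approximation bounds}\label{app:approx}

\subsection{The absolute value}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
By scaling, take $K=1$. For $x>0$ we have $e_1'(x)=\Pr[|\xi|>x]$. Hence $q_1'(x)=2\int_0^x\kappa$ on $\mathbb R$, which gives the stated properties of $q_1$. The quantity $\min\{|x|,|\xi|\}$ lies between $\min\{1,|\xi|\}\min\{|x|,1\}$ and $\max\{1,|\xi|\}\min\{|x|,1\}$. This gives \eqref{eq:ek}.

For \eqref{eq:pert1} and \eqref{eq:pert2}, add the spectral components of $\omega$ one at a time. It then suffices to prove the bound $C\min\{\lambda,1\}$ when $\omega$ has rank one and trace $\lambda$. By interlacing, the intervals $[\lambda_j(U),\lambda_j(U+\omega)]$ have disjoint interiors, and their total length is $\lambda$. Since $\|e_1'\|_\infty\leq1$ and $\int|e_1'|=2\E|\xi|$, we obtain \eqref{eq:pert1}.

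The function $g=q_1-q_{1/2}-\E|\xi|$ decreases faster than any power on $\mathbb R$, and $g''(x)=2\kappa(x)-\kappa(x/2)$. So its Fourier transform is smooth and supported in $[-1,1]$, and \eqref{eq:pw} applies. Cauchy's formula on the lines $\im z=\pm1$ gives
\[
\|g(U+\omega)-g(U)\|_1\leq C\sup_{|\im z|=1}\|(z-U-\omega)^{-1}-(z-U)^{-1}\|_1 .
\]
The resolvent difference has rank at most one and norm at most $\min\{\lambda,2\}$. This proves \eqref{eq:pert2}.
\end{proof}

\subsection{The minimum}

\begin{proof}[Proof of Lemma~\ref{lem:min}]
\emph{Smoothing in square-root coordinates.}
Let $m(\alpha)=\sqrt{\alpha^2+1/4}-1/2$. This function is even and increasing on $[0,\infty)$, with $0\leq m(\alpha)\leq\alpha^2$ and $0\leq m''\leq2$. For $x\geq0$ and $\alpha=\sqrt{x+x^2}$, we have $m(\alpha)=x$ and $m'(\alpha)\leq2\sqrt x$. Define
\[
\Psi(\alpha,\beta)=\iint\min\{m(s),m(t)\}\,\ell\kappa(\ell(s-\alpha))\,\ell\kappa(\ell(t-\beta))\dd s\dd t .
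\]
By \eqref{eq:pw}, $\Psi$ is entire and $|\Psi(\alpha,\beta)|\leq C(1+|\alpha|)e^{\ell(|\im\alpha|+|\im\beta|)}$. It is even in each variable, so $\psi(x,y)=\Psi(\sqrt{x+x^2},\sqrt{y+y^2})$ is entire too. Since $x+x^2=(x+1/2)^2-1/4$, one of the square roots of $x+x^2$ lies within $1/2$ of $x+1/2$. Therefore
\begin{equation}\label{eq:growth}
|\psi(x,y)|\leq Ce^\ell(1+|x|)\,e^{\ell(|\im x|+|\im y|)}\qquad(x,y\in\mathbb C).
\end{equation}

Put $p(x,y)=\psi(x,y)-\psi(x,0)-\psi(0,y)+\psi(0,0)$. We claim that, for $x,y\geq0$ and $z=\min\{x,y\}$,
\begin{equation}\label{eq:perr}
|p(x,y)-z|\leq C\min\{z,\sqrt z/\ell\}.
\end{equation}
For independent copies $\xi,\xi'$, we can write $\psi(x,y)=\E\,m(\sqrt{z+z^2}+\zeta)$ with $|\zeta|\leq(|\xi|+|\xi'|)/\ell$. Taylor's formula gives
\[
|\psi(x,y)-z|\leq C(\sqrt z/\ell+\ell^{-2}).
\]
Applying this to all four terms of $p$ proves \eqref{eq:perr} when $z\geq\ell^{-2}$. Otherwise assume, by symmetry, that $z=x<\ell^{-2}$. For real $\beta$ and real $|\alpha|\leq2/\ell$,
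\[
|\partial_\alpha^2\Psi(\alpha,\beta)|\leq\int(\ell\alpha+v)^2|\kappa''(v)|\dd v\leq C .
\]
As $\Psi$ is even in $\alpha$ and $x+x^2\leq2x$, we get $|\psi(x,y')-\psi(0,y')|\leq Cx$ for every $y'\geq0$. Thus $|p(x,y)|\leq Cz$, and \eqref{eq:perr} follows.

\emph{Localization.}
Let $p_0(x,y)=\frac12(x+y-q_\ell(x-y))$ and $\chi(x,y)=\sinc^4(x)\sinc^4(y)$, and put $b=\chi\cdot(p-p_0)$. On the positive quadrant, $|p_0-z|\leq C/\ell$ by \eqref{eq:ek}, and $0\leq1-\chi\leq\min\{1,C(x+y)\}$. Since $p_0+b=\chi p+(1-\chi)p_0$,
\begin{equation}\label{eq:local}
|p_0+b-z|\leq C\min\{z,\sqrt z/\ell\}+C(x+y)/\ell .
\end{equation}

\emph{Rounding the frequencies.}
By \eqref{eq:growth}, $\int_{\mathbb R^2}|b|\leq Ce^\ell$. On $\mathbb C^2$, the function $|b|$ is at most a polynomial times $e^{(\ell+4)(|\im x|+|\im y|)}$. The Paley--Wiener--Schwartz theorem places the support of $\widehat b$ in $[-5\ell,5\ell]^2$. As $b(0,0)=0$,
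\[
b(x,y)=\iint\widehat b(u,v)\bigl(e^{\ii(ux+vy)}-1\bigr)\dd u\dd v,\qquad\iint|\widehat b|\leq C\ell^2e^\ell .
\]
Partition $[-5\ell,5\ell]^2$ into at most $e^{C\ell}$ squares of side at most $\ell^{-3}e^{-\ell}$. Let the $i$th square have center $5\ell(s_i,t_i)$, and let $a_i$ be the integral of $\widehat b$ over it. Moving each frequency to the center of its square changes $b(x,y)$ by at most $C(x+y)/\ell$ for $x,y\geq0$. We may therefore replace $b$ in \eqref{eq:local} by $\sum_i\varphi_i(s_ix+t_iy)$, where $\varphi_i(u)=\re(a_i(e^{5\ii\ell u}-1))$. Finally, $p_0$ is itself a sum of two functions of the required form.
\end{proof}

\section{Proof of the determinant moment bound}\label{app:det}

We first bound the determinant of an ordered product, and then reduce Proposition~\ref{prop:det} to that case.

\subsection{Ordered products}

\begin{lemma}\label{lem:prod}
Let $u>0$ and $p\geq1$, and let $k$ be the least power of two with $k\geq\max\{1,160u\}$. Let $N$ be divisible by a sufficiently large power of two, depending only on $u$ and $p$. For matrices of compatible sizes with $\|A_a\|_2\leq u/N$, $\|R_a\|_\infty\leq1$, and $\|B\|_\infty\leq16^{-k}$, put
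\[
V(Z)=(\Id+A_NZR_N)\cdots(\Id+A_1ZR_1),\qquad D(Z)=\det\bigl(\Id+B(V(Z)-\Id)\bigr).
\]
For a standard Gaussian matrix $Z$, we have $\log\E|D(Z)|^p\leq e^{Ck}(1+p^2u^2\log^2(2p))$.
\end{lemma}

\begin{proof}
\emph{Step 1: linearization.}
Write $\mathbf Z=\Id_N\otimes Z$, and similarly $\mathbf U=\Id_N\otimes U$. Let $\mathbf A$ be the block row of the $A_a$, let $\mathbf R$ be the block column of the $R_a$, and let $\mathbf T$ have blocks $1_{a>b}R_aA_b$. Expanding the product gives $V(Z)-\Id=\mathbf A\mathbf Z(\Id-\mathbf T\mathbf Z)^{-1}\mathbf R$. Since $\det(\Id-\mathbf T\mathbf Z)=1$, Sylvester's identity yields $D(Z)=\det(\Id+(\mathbf RB\mathbf A-\mathbf T)\mathbf Z)$.

Split the indices into $k$ consecutive groups of equal size, and let $[a]=\lceil ka/N\rceil$ be the group of $a$. Scalar weights on the blocks commute with $\mathbf Z$. Hence
\[
D(Z)=\det(\Id+\mathbf Z\mathbf G),\qquad G_{ab}=4^{[b]-[a]}R_a(B-1_{a>b}\Id)A_b .
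\]
Where $D(Z)\neq0$, write $\mathbf M(Z)=\mathbf M(\Id+\mathbf Z\mathbf G)^{-1}$ for any fixed matrix $\mathbf M$ of compatible size. In particular, this defines $\mathbf G(Z)$, and
\begin{equation}\label{eq:shift}
D(Z+U)=D(Z)\det(\Id+\mathbf U\mathbf G(Z)).
\end{equation}
The derivative of $\mathbf M(Z)$ is the linear map $U\mapsto-\mathbf M(Z)\mathbf U\mathbf G(Z)$. The derivative of $\log D$ is $U\mapsto\tr(U\Gamma(Z))$, where $\Gamma(Z)=\sum_aG_{aa}(Z)$.

Let $\mathbf G^{xy}(Z)$ be the submatrix of $\mathbf G(Z)$ for the groups $x,y$, and put $\gamma_{xy}=\|\mathbf G^{xy}(Z)\|_2$. A linear map $U\mapsto PUQ$ has Hilbert--Schmidt norm $\|P\|_2\|Q\|_2$. Summing over blocks and using Cauchy--Schwarz, the derivatives at $Z$ therefore satisfy
\begin{equation}\label{eq:derivs}
\|\partial\mathbf M\|_2\leq\|\mathbf M(Z)\|_2\|\mathbf G(Z)\|_2,\qquad
\|\partial\mathbf G^{xy}\|_2\leq\sum_z\gamma_{xz}\gamma_{zy},\qquad
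\|\partial\Gamma\|_2\leq\|\mathbf G(Z)\|_2^2 .
\end{equation}

Set $b_{xy}=(4u/k)(1+|x-y|)^{-2}$ and
\[
\Omega=\{Z:\ D(Z)\neq0\text{ and }\gamma_{xy}(Z)<b_{xy}\text{ for all }x,y\}.
\]
At the origin,
\[
\gamma_{xy}(0)\leq\frac uk\,4^{y-x}(16^{-k}+1_{x\geq y})\leq\frac{2u}k\,4^{-|x-y|}\leq\frac{b_{xy}}2 .
\]
For every $z$, one of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$. Also, $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<2.3$. Using $4u/k\leq1/40$, we obtain on $\Omega$
\begin{equation}\label{eq:omega}
\sum_z\gamma_{xz}\gamma_{zy}\leq19\,\frac{4u}k\,b_{xy}\leq\frac{b_{xy}}2,\qquad
\|\mathbf G(Z)\|_2^2\leq2k\Bigl(\frac{4u}k\Bigr)^2\leq u .
\end{equation}
The identity $(\Id+\mathbf Z\mathbf G)^{-1}=\Id-\mathbf Z\mathbf G(Z)$ shows that $D$ has no zero on the closure of $\Omega$.

\emph{Step 2: a diffusion that stays in $\Omega$.}
Regard $Z$ as a vector in a complex Euclidean space, and put $v_{xy}=(\partial\mathbf G^{xy})^*\mathbf G^{xy}(Z)$. For a small $\zeta>0$, define
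\[
\Sigma(Z)=\Bigl(\Id+\zeta^{-1}\sum_{x,y}v_{xy}v_{xy}^*\Bigr)^{-1}.
\]
This is a complex-linear positive contraction, smooth in $Z$ where $D\neq0$. The operator $\Id-\Sigma$ has rank at most $k^2$, and $\|\Sigma v_{xy}\|^2\leq\langle v_{xy},\Sigma v_{xy}\rangle\leq\zeta$.

Let $Z_t$ be a complex Brownian motion with $Z_1$ standard Gaussian. Solve $\mathrm d\Xi_t=\Sigma(\Xi_t)\dd Z_t$ from $\Xi_0=0$, up to the time $T$ that is the smaller of $1$ and the exit time from $\Omega$. Since $\Sigma$ is complex-linear, any holomorphic function $\Phi$ of $\Xi_t$ is a local martingale. It\^o's formula gives
\begin{equation}\label{eq:ito}
\mathrm d\|\Phi\|_2^2=2\re\langle\Sigma(\partial\Phi)^*\Phi,\mathrm dZ_t\rangle+\|(\partial\Phi)\Sigma\|_2^2\dd t .
\end{equation}

Take $\Phi=\mathbf G^{xy}$. The process $\gamma_{xy}^2$ starts at or below $b_{xy}^2/4$, and by \eqref{eq:derivs} and \eqref{eq:omega} its total drift is at most $b_{xy}^2/4$. Its martingale part has quadratic variation at most $2\zeta$. To leave $\Omega$, one of these $k^2$ martingales must reach $b_{xy}^2/2$. By Doob's inequality, we can choose $\zeta$ so that this has probability at most $1/10$.

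The same equations, together with Gr\"onwall's inequality and $\|\Gamma(0)\|_2\leq u$, give
\begin{equation}\label{eq:mom1}
\E\|\mathbf M(\Xi_T)\|_2^2\leq e^u\|\mathbf M\|_2^2,\qquad\E\|\Gamma(\Xi_{t\wedge T})\|_2^2\leq2u^2\quad(t\leq1).
\end{equation}
The local martingales $\log|D(\Xi_t)|$ and $Z_t-\Xi_t$ start at zero. Their quadratic variations grow at rates at most $\|\Gamma\|_2^2$ and $\|\Id-\Sigma\|_2^2\leq k^2$, respectively. Hence
\begin{equation}\label{eq:mom2}
\E\log^2|D(\Xi_T)|\leq2u^2,\qquad\E\|Z_T-\Xi_T\|_2^2\leq k^2 .
\end{equation}

\emph{Step 3: a set of good points.}
Let $S\geq1$ be an integer with $2^S$ dividing $N$. Bisect the index range $S$ times. This partitions $\{(a,b):a>b\}$ into $2^{s-1}$ squares of side $N/2^s$ for each $1\leq s\leq S$, and a remainder of at most $N^22^{-S}$ pairs. Use one more square, of side $N$, for the terms of $\mathbf G$ that contain $B$. If $n_j$ denotes the side of the $j$th square, then $\sum_jn_j\leq2SN$. Accordingly,
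\[
\mathbf G=\sum_j\mathbf L_j\mathbf M_j+\mathbf M_* .
\]
Here $\mathbf L_j$ is a block column with $n_j$ entries $-4^{-[a]}R_a$ (or $4^{-[a]}R_aB$ for the extra square), and $\mathbf M_j$ is a block row with $n_j$ entries $4^{[b]}A_b$. Their other entries are zero, and $\mathbf M_*$ holds the remainder. For every $U$,
\[
\|\mathbf U\mathbf L_j\|_2\leq\sqrt{n_j}\,\|U\|_2,\qquad\|\mathbf M_j\|_2\leq4^k\sqrt{n_j}\,u/N,\qquad\|\mathbf M_*\|_2\leq u\,2^{-S/2}.
\]
Put $\beta=ue^{Ck}$ with $C$ large. Call $\Xi\in\Omega$ \emph{good} if
\[
\log|D(\Xi)|\leq\beta,\qquad\|\Gamma(\Xi)\|_2\leq\beta,\qquad
\sum_j\sqrt{n_j}\,\|\mathbf M_j(\Xi)\|_2\leq\beta S,\qquad\|\mathbf M_*(\Xi)\|_2\leq\beta2^{-S/2}.
\]
Apply Markov's inequality to \eqref{eq:mom1} and \eqref{eq:mom2}. With probability at least $1/2$, we have $T=1$, the point $\Xi_1$ is good, and $\|Z_1-\Xi_1\|_2\leq4k$. Let $\varrho(Z)$ be the Euclidean distance from $Z$ to the set of good points. The Gaussian isoperimetric inequality now gives $\Pr[\varrho(Z)>4k+s]\leq e^{-s^2}$ for $s\geq0$. Consequently,
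\begin{equation}\label{eq:iso}
\E e^{\varrho(Z)^2/4}\leq2e^{8k^2}.
\end{equation}

\emph{Step 4: growth away from good points.}
For all square matrices $X',X''$ of the same size,
\begin{equation}\label{eq:huber}
\log|\det(\Id+X'+X'')|\leq\re\tr(X'+X'')+4\|X'\|_1+2\|X''\|_2^2 .
\end{equation}
Indeed, in a Schur basis of $X'+X''$, each eigenvalue is a sum $\lambda=x'+x''$ of diagonal entries of $X'$ and $X''$, and
\[
\log|1+\lambda|-\re\lambda\leq\min\{2|\lambda|,|\lambda|^2/2\}\leq4|x'|+2|x''|^2 .
\]
For a good point $\Xi$, use \eqref{eq:shift} and \eqref{eq:huber} with $X'=\sum_j\mathbf U\mathbf L_j\mathbf M_j(\Xi)$ and $X''=\mathbf U\mathbf M_*(\Xi)$. The trace term is $\re\tr(U\Gamma(\Xi))$, so
\[
\log|D(\Xi+U)|\leq\beta+5\beta S\|U\|_2+2\beta^22^{-S}\|U\|_2^2 .
\]
Choose $S=\lceil\log_2(2+16p\beta^2)\rceil\leq Ck\log(2p)$, which does not depend on $N$. Then every $Z$ satisfies
\[
p\log|D(Z)|\leq p\beta+5p\beta S\varrho(Z)+\varrho(Z)^2/8\leq p\beta+50(p\beta S)^2+\varrho(Z)^2/4 .
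\]
By \eqref{eq:iso}, $\log\E|D(Z)|^p\leq p\beta+50(p\beta S)^2+8k^2+1$. This proves the lemma.
\end{proof}

\subsection{Reduction to an ordered product}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
We first reduce to periodic $g$, by Levitan's classical construction
\[
g_h(x)=\sum_{j\in\mathbb Z}\sinc^2(hx+\pi j)\,g(x+\pi j/h).
\]
This is the periodization of $\sinc^2(hx)g(x)$. It is therefore a real trigonometric polynomial with frequencies in $2h\mathbb Z\cap[-K-2h,K+2h]$. The weights sum to one, so $\|g_h\|_\infty\leq1$. Since $|g(z)|\leq e^{K|\im z|}$, we have $g_h\to g$ locally uniformly on $\mathbb C$ as $h\to0$. By Fatou's lemma, it suffices to treat
\[
g(x)=e^{-\ii mtx}P(e^{\ii tx}),\qquad\deg P\leq2m,\qquad0<mt\leq2K,
\]
where $g$ is real on $\mathbb R$ and $|P|\leq1$ on the unit circle.

By Lemma~\ref{lem:qsp}, $g(x)$ is the top-left entry of a product of constant $2\times2$ unitaries and at most $3m$ gates $\diag(e^{\pm\ii tx},1)$. This is an identity of entire functions, so any square matrix may be substituted for $x$. Take the direct sum of the products for $Y+AZ$ and for $Y'+A'Z$. We obtain
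\[
X(Z)=2\,\langle a|\mathcal W(Z)|b\rangle
\]
for unit vectors $a,b\in\mathbb C^4$ and an operator $\mathcal W(Z)$ on $\mathbb C^4\otimes\mathbb C^d$. This operator is a product of constant unitaries and at most $6m$ gates
\[
\exp\bigl(\pm\ii t\,|e\rangle\langle e|\otimes(Y''+A''Z)\bigr),
\]
where $e$ is a basis vector and $(Y'',A'')$ is $(Y,A)$ or $(Y',A')$. The gate times add up to at most $12K$.

By the Lie product formula, each gate is the limit, as $s\to\infty$ through powers of two, of
\[
\Bigl[\exp\Bigl(\pm\frac{\ii t}{s}|e\rangle\langle e|\otimes Y''\Bigr)\Bigl(\Id\pm\frac{\ii t}{s}\bigl(|e\rangle\otimes A''\bigr)Z\bigl(\langle e|\otimes\Id\bigr)\Bigr)\Bigr]^s .
\]
This replacement is exact at $Z=0$. By Fatou's lemma again, it suffices to prove the bound after the replacement, uniformly for large $s$.

Move all the unitary factors to the left. The product becomes $\mathcal W(0)V(Z)$, where $V$ has the form in Lemma~\ref{lem:prod}, with $u=12\nu$ and $N$ a multiple of $s$. Sylvester's identity gives
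\[
\frac{\det(\Id+wX(Z))}{\det(\Id+wX(0))}=\det\bigl(\Id+B(V(Z)-\Id)\bigr),\qquad
B=2w\,|b\rangle(\Id+wX(0))^{-1}\langle a|\mathcal W(0).
\]
Since $\|X(0)\|_\infty\leq2$ and $\mathcal W(0)$ is unitary, $\|B\|_\infty\leq4|w|$ whenever $|w|\leq1/4$. The integer $k$ in Lemma~\ref{lem:prod} is at most $C(1+\nu)$. For large $C_2$, the hypothesis on $w$ thus gives $\|B\|_\infty\leq16^{-k}$, and that lemma yields the claimed bound.
\end{proof}

\end{document}
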